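\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\UpDown}{\mathsf{UpDown}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{UpDown: A Short Proof of Private Query Release\\ with Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi et al.\ (2025) proved that, under $(\eps,\delta)$-differential privacy (DP), synthetic data for $n$ records from a domain $\cX$ can preserve every counting query in a family $\cF$ up to a factor $1\pm\zeta$ and a polylogarithmic additive term. We give a short proof of their theorem, with the smaller additive term $O\big(\frac{1}{\zeta\eps}\sqrt{\log(n|\cX|)\log(1/\delta)}\,\log|\cF|\big)$. The algorithm is a single loop of exponential mechanisms. Privacy is ordinary composition, and accuracy follows by counting how often each weight goes up. The key observation is that the exponential mechanism over words of unbounded length returns an approximate local optimum. The same observation gives a polylogarithmic additive term under pure DP, answering a question of Ghazi et al.
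\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in differential privacy (DP)~\cite{DMNS06} is to publish many counts about one dataset. We are given $n$ records from a finite domain $\cX$ and a family $\cF$ of queries $f:\cX\to\{0,1\}$. We want synthetic data in which about the right number of records satisfy each query. If the error is purely additive, then in the worst case it grows polynomially with one of $n$, $|\cF|$ and $|\cX|$ (see~\cite{BUV14}).

Ghazi, Guzm\'an, Kamath, Knop, Kumar, Manurangsi and Sachdeva~\cite{PREM} showed that allowing a factor $1\pm\zeta$ removes this obstacle. Their main theorem~\cite[Theorem 3.1]{PREM} states that, for $\eps\in(0,1]$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,1/2)$, there is an $(\eps,\delta)$-DP synthetic data generator that, with probability at least $1-\beta$, preserves all counts up to this factor and an additive term
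\begin{equation}\label{eq:prem}
\alpha=\tO\left(\frac{1}{\zeta\eps}\Big(\log n\cdot\log\frac1\delta\Big)^{3/2}\sqrt{\log|\cX|}\,\log\frac{|\cF|}{\beta}\right).
\end{equation}
Their algorithm, $\mathsf{PREM}$, has three layers. A sparse vector routine, analyzed by target charging~\cite{CL23} with individual privacy accounting, merges violated queries into one set. A multiplicative weights loop, analyzed by a relative entropy potential, uses these sets to fit a constant fraction of the data. An outer loop estimates the remaining mass and starts again, $O(\log n)$ times.

\paragraph{Our Contributions.}
In Section~\ref{sec:approx} we prove this theorem for the same range of parameters, with a bound smaller than~\eqref{eq:prem} by a factor of order at least $\log n\cdot\log(1/\delta)$. The proof uses no sparse vector technique, target charging, individual accounting, potential function or outer loop. The only outside result it needs is the advanced composition theorem.

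The remaining sections are supplements, and the proof does not depend on them. Section~\ref{sec:pure} applies our one lemma again to obtain a polylogarithmic additive term under pure DP, a problem left open in~\cite[Section 5]{PREM}. Appendix~\ref{app:poly} concerns running time. The theorem of~\cite{PREM} does not assert a time bound, but $\mathsf{PREM}$ runs in polynomial time, whereas we only know exponential-time implementations of the mechanisms in Section~\ref{sec:algorithms}. The appendix therefore gives a separate short argument that attains~\eqref{eq:prem} in polynomial time. Table~\ref{tab:results} lists the bounds.

\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Reference} & {\bf Additive term} & {\bf DP} & {\bf Time}\\
\hline
\cite{PREM} & $\tO\big(\frac{1}{\zeta\eps}(\log n\log\frac1\delta)^{3/2}\sqrt{\log|\cX|}\log|\cF|\big)$ & $(\eps,\delta)$ & polynomial\\
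{\bf Theorem~\ref{thm:main}} & $O\big(\frac{1}{\zeta\eps}\sqrt{\log(n|\cX|)\log(1/\delta)}\,\log|\cF|\big)$ & $(\eps,\delta)$ & exponential\\
Theorem~\ref{thm:poly} & $\tO\big(\frac{1}{\zeta\eps}\log^{3/2}n\,\log\frac1\delta\,\sqrt{\log|\cX|}\log|\cF|\big)$ & $(\eps,\delta)$ & polynomial\\
\hline
\cite{PREM} & $\tO\big(\frac1\zeta\sqrt{(n/\eps)\log|\cX|\log|\cF|}+\frac1\eps\big)$ & $\eps$ & polynomial\\
Theorem~\ref{thm:pure} & $O\big(\frac{1}{\zeta\eps}\log(n|\cX|)\log|\cF|\big)$ & $\eps$ & exponential\\
\hline
\end{tabular}
\caption{Synthetic data with relative error $\zeta$ and constant failure probability.}
\label{tab:results}
\end{table}

\paragraph{Related Work.}
Our algorithm is a form of private multiplicative weights~\cite{HR10}, with updates chosen by the exponential mechanism~\cite{MT07} as in MWEM~\cite{HLM12}. The closest earlier work is~\cite{PREM}, from which we take the idea of updating on a set assembled from many queries. Our sets are decision lists~\cite{Riv87} over $\cF$. Weighting a description by its length is a standard device, and the exponential mechanism of~\cite{MT07} already allows such a base measure. What we add is the local optimality bound of Lemma~\ref{lem:local} and the counting argument that turns it into relative accuracy.

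We know of no other earlier proof of~\eqref{eq:prem} for general query families. Eli\'a\v{s} et al.~\cite{EKK26} adapt $\mathsf{PREM}$ to graph cuts, keeping its nested loops, its potential and a charging argument. Liu and Meng~\cite{LM26} sharpen that result using a degree decomposition specific to graphs. For pure DP and purely additive error, Fitzsimons~\cite{Fit26} obtained the bound $O(\sqrt{n\log|\cX|\log|\cF|/\eps})$, and Zou~\cite{Zou26} gave an efficient algorithm with a square-root rate. Like our pure-DP mechanism, that of~\cite{Fit26} draws a whole sequence of updates at once, though from a different distribution.

\section{Preliminaries}\label{sec:prelims}

The nonempty finite sets $\cX,\cF$ and the integer $n\ge1$ are public. We identify a query $f$ with the set $f^{-1}(1)\subseteq\cX$. For $w\in\R^{\cX}$ and $S\subseteq\cX$, let $w(S)=\sum_{x\in S}w_x$, and let $w|_S$ be the vector that equals $w$ on $S$ and zero elsewhere. A dataset is a histogram $h\in\Z_{\ge0}^{\cX}$ with $h(\cX)=n$, so the answer to $f$ is $h(f)$.

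As in~\cite{PREM}, a \emph{synthetic data generator} maps $h$ to a random $\hat h\in\R_{\ge0}^{\cX}$. It is \emph{$(\zeta,\alpha,\beta,\cF)$-accurate} if, for every $h$, with probability at least $1-\beta$,
\[
(1-\zeta)h(f)-\alpha\le\hat h(f)\le(1+\zeta)h(f)+\alpha\qquad\text{for all }f\in\cF.
\]
In asymptotic bounds every logarithm is read as at least $1$, and $\tO(g)$ means $O(g\log^c g)$ for a constant $c$. We will use the elementary inequality
\begin{equation}\label{eq:log}
\ln(1+z)\ge z-z^2\qquad(|z|\le1/2).
\end{equation}

\paragraph{Differential Privacy.}
Two datasets are \emph{adjacent} if they differ by the replacement of one record. A mechanism $M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[M(h)\in E]\le e^{\eps}\Pr[M(h')\in E]+\delta$ for all adjacent $h,h'$ and all events $E$. It is \emph{$\eps$-DP} if this holds with $\delta=0$. Post-processing preserves both properties.

\begin{proposition}[{Advanced composition~\cite{DRV10}; see~\cite[Theorem 3.20]{DR14}}]\label{prop:comp}
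For every $\delta\in(0,1)$, an adaptive composition of $T$ mechanisms, each $\eps_0$-DP, is $\big(\eps_0\sqrt{2T\ln(1/\delta)}+T\eps_0(e^{\eps_0}-1),\ \delta\big)$-DP.
\end{proposition}

\section{Algorithms for Relatively Accurate Synthetic Histograms}\label{sec:algorithms}

\subsection{Approximate-DP Algorithm}\label{sec:approx}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,1/2)$. Every domain $\cX$ and query family $\cF$ admit an $(\eps,\delta)$-DP, $(\zeta,\alpha,\beta,\cF)$-accurate synthetic data generator with
\[
\alpha=O\left(\frac{1}{\zeta\eps}\sqrt{\log(n|\cX|)\,\log\frac1\delta}\;\log\frac{|\cF|}{\beta}\right).
\]
\end{theorem}

Since $\log(n|\cX|)=O(\log n\cdot\log|\cX|)$, this implies~\eqref{eq:prem}.

\paragraph{Proof Intuition.}
Without privacy, we could fit weights $w$ to $h$ by repeatedly raising them on $S=\{x:h_x>w_x\}$ and lowering them elsewhere. This set maximizes $h(S)-w(S)$. We cannot find it privately, but a \emph{local} maximum is enough: a set whose score cannot be improved much by adding or removing one query. For such a set, every query sees $w$ as an underestimate of $h$ inside $S$ and as an overestimate outside $S$.

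If the weights stay bounded, no point goes up in much more than half of the rounds. Hence the weights summed over their up-steps, divided by half the number of rounds, underestimate every query up to the allowed error. The same sum over down-steps overestimates every query. But a weight that starts near zero can hardly lose more than it gains, so the overestimate is essentially at most the underestimate. Both are therefore accurate.

\subsubsection{Finding a Local Optimum with the Exponential Mechanism}

For a nonempty finite alphabet $\Sigma$, let $\Sigma^*$ be the set of all finite words, including the empty word. We write $|\omega|$ for the length of $\omega$, and $\omega\sigma$ for $\omega$ followed by the letter $\sigma$.

\begin{lemma}\label{lem:local}
For each dataset $h$, let $s_h:\Sigma^*\to\R$ be a bounded score. Suppose that $|s_h(\omega)-s_{h'}(\omega)|\le\Delta$ for all $\omega$ and all adjacent $h,h'$. Given $a>0$, draw a word $\omega$ with probability
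\[
P_h(\omega)\ \propto\ (2|\Sigma|)^{-|\omega|}\,e^{a\,s_h(\omega)}.
\]
This mechanism is $2a\Delta$-DP, and the \emph{gap} $G=\max_{\sigma\in\Sigma}\big(s_h(\omega\sigma)-s_h(\omega)\big)$ satisfies $\E[e^{aG}]\le2|\Sigma|$.
\end{lemma}

\begin{proof}
The distribution is well defined because $\sum_\omega(2|\Sigma|)^{-|\omega|}=2$ and $s_h$ is bounded. Passing to an adjacent dataset changes each unnormalized probability, and hence their sum, by a factor between $e^{-a\Delta}$ and $e^{a\Delta}$. This proves privacy. Next, distinct pairs $(\omega,\sigma)$ give distinct words $\omega\sigma$, so
\[
\E[e^{aG}]\le\sum_{\omega,\sigma}P_h(\omega)\,e^{a(s_h(\omega\sigma)-s_h(\omega))}
=2|\Sigma|\sum_{\omega,\sigma}P_h(\omega\sigma)\le2|\Sigma|.\qedhere
\]
\end{proof}

\subsubsection{$\UpDown$ and Proof of Theorem~\ref{thm:main}}

Take $\Sigma=\cF\times\{+1,-1\}$. A word $\omega$ describes a set $S(\omega)\subseteq\cX$ as follows. Start with the empty set and read the letters in order: $(f,+1)$ replaces the current set $S$ by $S\cup f$, and $(f,-1)$ replaces it by $S\setminus f$. The generator is Algorithm~\ref{alg:updown}.

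\begin{algorithm}[ht]
\caption{$\UpDown$}\label{alg:updown}
\begin{algorithmic}[1]
\REQUIRE a private histogram $h$ with $h(\cX)=n$
\STATE $\eta\gets\zeta/2$; \quad $T\gets\lceil\ln(2n|\cX|)/\eta^2\rceil$; \quad $a\gets\eps/\big(6\sqrt{T\ln(e/\delta)}\big)$; \quad $w^1_x\gets1/|\cX|$ for all $x$
\FOR{$t=1,\dots,T$}
\STATE draw $\omega_t$ as in Lemma~\ref{lem:local}, with score $s_h(\omega)=h(S(\omega))-w^t(S(\omega))$
\STATE $S_t\gets\{x\in S(\omega_t):w^t_x<n\}$
\STATE $w^{t+1}_x\gets(1+\eta)w^t_x$ for $x\in S_t$, and $w^{t+1}_x\gets(1-\eta)w^t_x$ for $x\notin S_t$
\ENDFOR
\RETURN $\hat h=\frac2T\sum_{t=1}^Tw^t|_{S_t}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.}
The earlier words determine $w^t$, so in each round Lemma~\ref{lem:local} applies with $\Delta=1$, and the draw is $2a$-DP. The output is a function of $\omega_1,\dots,\omega_T$. Since $2a\le1$, we have $e^{2a}-1\le4a$. Proposition~\ref{prop:comp} then gives $(\eps,\delta)$-DP, because
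\[
2a\sqrt{2T\ln(1/\delta)}+8Ta^2\le\tfrac{\sqrt2}{3}\,\eps+\tfrac29\,\eps^2\le\eps.
\]

\emph{One round.}
Let $G_t$ be the gap in round $t$. For every $f\in\cF$,
\begin{equation}\label{eq:round}
w^t(f\cap S_t)\le h(f\cap S_t)+G_t
\qquad\text{and}\qquad
w^t(f\setminus S_t)\ge h(f\setminus S_t)-G_t.
\end{equation}
Indeed, with $S(\omega_t)$ in place of $S_t$, these inequalities say that appending $(f,-1)$ or $(f,+1)$, respectively, raises the score by at most $G_t$. They remain true for $S_t$, because every point dropped from $S(\omega_t)$ has $w^t_x\ge n\ge h_x$.

\emph{Counting up-steps.}
Let $u_x$ be the number of rounds with $x\in S_t$. A weight goes up only while it is below $n$, so $w^{T+1}_x\le2n$. By the choice of $T$ and~\eqref{eq:log},
\[
\eta^2T\ \ge\ \ln\frac{w^{T+1}_x}{w^1_x}\ =\ u_x\ln(1+\eta)+(T-u_x)\ln(1-\eta)\ \ge\ \eta(2u_x-T)-\eta^2T.
\]
Since $2\eta=\zeta$, this gives $u_x\le(1+\zeta)T/2$ for every $x$.

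\emph{Summing over rounds.}
Put $\check h=\frac2T\sum_{t=1}^Tw^t|_{\cX\setminus S_t}$ and $\bar G=\frac1T\sum_{t=1}^TG_t$. Summing~\eqref{eq:round} over $t$ yields
\begin{align*}
\hat h(f)&\le\frac2T\sum_{x\in f}u_xh_x+2\bar G\le(1+\zeta)h(f)+2\bar G,\\
\check h(f)&\ge\frac2T\sum_{x\in f}(T-u_x)h_x-2\bar G\ge(1-\zeta)h(f)-2\bar G.
\end{align*}
The updates telescope to $w^{T+1}-w^1=\frac{\eta T}{2}(\hat h-\check h)$. Here $w^{T+1}(f)\ge0$, $w^1(f)\le1$ and $\eta T\ge(\ln2)/\eta>2$, so $\hat h(f)\ge\check h(f)-1$. Therefore, on every run,
\[
|\hat h(f)-h(f)|\le\zeta h(f)+2\bar G+1\qquad\text{for all }f\in\cF.
\]

Finally, convexity and Lemma~\ref{lem:local}, applied conditionally on the earlier rounds, give $\E[e^{a\bar G}]\le\frac1T\sum_t\E[e^{aG_t}]\le4|\cF|$. By Markov's inequality, $\bar G\le\frac1a\ln(4|\cF|/\beta)$ with probability at least $1-\beta$. So we may take
\[
\alpha=1+\frac{12}{\eps}\sqrt{T\ln\frac e\delta}\,\ln\frac{4|\cF|}{\beta},
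\]
which is the claimed bound since $T=O(\log(n|\cX|)/\zeta^2)$.
\end{proof}

\subsection{Pure-DP Algorithm}\label{sec:pure}

For pure DP we use Lemma~\ref{lem:local} only once, letting a word describe the histogram itself. The score is a Poisson log-likelihood, so the mechanism is a form of private posterior sampling~\cite{WFS15}. We keep the weights away from zero, as is done in expert tracking~\cite{HW98}.

\begin{theorem}\label{thm:pure}
Let $\eps\in(0,1]$, $\beta\in(0,1)$ and $\zeta\in(0,1/2)$. Every domain $\cX$ and query family $\cF$ admit an $\eps$-DP, $(\zeta,\alpha,\beta,\cF)$-accurate synthetic data generator with
\[
\alpha=1+\frac{2}{\zeta\eps}\,\ln(2n|\cX|)\,\ln\frac{4|\cF|}{\beta}.
\]
\end{theorem}

\begin{proof}
Again let $\Sigma=\cF\times\{+1,-1\}$. A word $\omega$ now describes a vector $w^\omega$. Start from the all-ones vector. The letter $(f,\theta)$ multiplies the coordinates in $f$ by $1+\theta\zeta$, and then clips every coordinate to $[1/|\cX|,n]$. The score
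\[
s_h(\omega)=\sum_{x\in\cX}\big(h_x\ln w^\omega_x-w^\omega_x\big)
\]
satisfies the hypotheses of Lemma~\ref{lem:local} with $\Delta=\ln(2n|\cX|)$. Draw $\omega$ with $a=\eps/(2\Delta)$ and return $\hat h=w^\omega$. This is $\eps$-DP.

Consider appending $(f,\theta)$ to $\omega$. By~\eqref{eq:log}, the multiplication changes the score by at least $\theta\zeta(h(f)-\hat h(f))-\zeta^2h(f)$. Clipping from above cannot lower the score, since $h_x\ln z-z$ is nonincreasing for $z\ge n\ge h_x$. Clipping from below raises each coordinate by at most $\zeta/|\cX|$, so it lowers the score by at most $\zeta$. Choosing the better sign $\theta$, we obtain
\[
G\ge\zeta\big(|\hat h(f)-h(f)|-\zeta h(f)-1\big)\qquad\text{for all }f\in\cF.
\]
By Lemma~\ref{lem:local} and Markov's inequality, $G\le\frac1a\ln(4|\cF|/\beta)$ with probability at least $1-\beta$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:discussion}

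Relative accuracy needs only local optima, and one exponential mechanism finds a local optimum however many queries it takes to describe. For $n\le|\cX|^{O(1)}$ and constant $\beta$, Theorems~\ref{thm:main} and~\ref{thm:pure} have the same order as the lower bounds of~\cite[Theorem 4.1]{PREM}, which are derived from~\cite{LT25}, in the parameter range stated there.

The main remaining question is computational. The distribution in Lemma~\ref{lem:local} can be sampled by rejection, since the score is bounded, but this may take exponential time. Can a set satisfying~\eqref{eq:round} be found with comparable privacy and gap in time polynomial in $n$, $|\cX|$ and $|\cF|$? That would make $\UpDown$ itself efficient.

\begin{thebibliography}{99}\small

\bibitem{BUV14} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem{CL23} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.

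\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem{DRV10} C.~Dwork, G.~Rothblum and S.~Vadhan. Boosting and differential privacy. \emph{FOCS}, 2010.

\bibitem{EKK26} M.~Eli\'a\v{s}, G.~Kamath, J.~Kulkarni, G.~Z.~Li, J.~Liu, S.~Mahabadi, P.~Peng, J.~Tarnawski, H.~Xu and Z.~Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

\bibitem{FZ21} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.

\bibitem{Fit26} J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

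\bibitem{PREM} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi and S.~Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

\bibitem{GLMRT10} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth and K.~Talwar. Differentially private combinatorial optimization. \emph{SODA}, 2010.

\bibitem{HLM12} M.~Hardt, K.~Ligett and F.~McSherry. A simple and practical algorithm for differentially private data release. \emph{NIPS}, 2012.

\bibitem{HR10} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.

\bibitem{HW98} M.~Herbster and M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem{KMS21} H.~Kaplan, Y.~Mansour and U.~Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.

\bibitem{LM26} C.~Liu and B.~Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.

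\bibitem{LT25} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. \emph{STOC}, 2025.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem{Riv87} R.~Rivest. Learning decision lists. \emph{Machine Learning}, 2, 1987.

\bibitem{WFS15} Y.-X.~Wang, S.~Fienberg and A.~Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. \emph{ICML}, 2015.

\bibitem{Zou26} Z.~Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

\end{thebibliography}

\appendix

\section{A Polynomial-Time Alternative}\label{app:poly}

This appendix is independent of Section~\ref{sec:algorithms}. It keeps the outer halving loop of~\cite{PREM}, selects one query at a time as in~\cite{HLM12}, and sets a point aside after a fixed number of updates as in~\cite{KMS21}. The privacy proof is in the spirit of~\cite{GLMRT10,FZ21}. The potential is, up to sign and a constant, the unnormalized relative entropy used for example in~\cite{LM26}.

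\begin{theorem}\label{thm:poly}
Under the hypotheses of Theorem~\ref{thm:main}, there is an $(\eps,\delta)$-DP, $(\zeta,\alpha,\beta,\cF)$-accurate synthetic data generator that uses $\mathrm{poly}(|\cX|,|\cF|,\log n,1/\zeta)$ operations on real numbers and has
\[
\alpha=\tO\left(\frac1{\zeta\eps}\,\log^{3/2}n\cdot\log\frac1\delta\cdot\sqrt{\log|\cX|}\,\log\frac{|\cF|}{\beta}\right).
\]
\end{theorem}

\begin{proof}
Set $\eta=\zeta/2$, $\ell=\ln(e/\delta)$, $I=\lfloor\log_2n\rfloor+1$, $K=\lceil2\ln(e|\cX|)/\eta^2\rceil$, $B=2IK$, and
\[
a=\frac{\eps}{9\sqrt{\ell(B+\ell)}},\qquad\tau=\frac1a\ln\frac{2B|\cF|^2}{\beta}.
\]

\emph{Algorithm.}
Start with $Y_1=\cX$ and $\hat h=0$. Round $i=1,\dots,I$ sets $N_i=n/2^{i-1}$, $A=Y_i$ and $w_x=N_i/|\cX|$ for all $x$. It then repeatedly draws a candidate $q$ with probability proportional to $e^{a s_h(q)}$. The candidates are a symbol $\bot$, with $s_h(\bot)=\tau$, and the nonzero signed indicator vectors $q=\pm\mathbf 1_{f\cap A}$ for $f\in\cF$, with
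\[
s_h(q)=\langle q,h-w\rangle-\zeta\langle|q|,h\rangle.
\]
If a vector $q$ is drawn, multiply each $w_x$ by $1+\eta q_x$, and remove from $A$ every point whose weight has now changed $K$ times in this round. If $\bot$ is drawn, add $w|_A$ to $\hat h$, set $Y_{i+1}=Y_i\setminus A$, and end the round.

Once a query $f$ has been used $K$ times in a round, $f\cap A$ is empty. So there are at most $I(K|\cF|+1)\le B|\cF|$ draws, which proves the time bound.

\emph{Accuracy.}
A draw falls more than $\tau$ below the best available score with probability at most $2|\cF|e^{-a\tau}$. With probability at least $1-\beta$ this never happens, and we assume so. Then every drawn vector has $s_h(q)\ge0$. When $\bot$ is drawn, all scores are at most $2\tau$, so
\begin{equation}\label{eq:stop}
|w(f\cap A)-h(f\cap A)|\le\zeta h(f\cap A)+2\tau\qquad\text{for all }f\in\cF.
\end{equation}

We show by induction that $h(Y_i)\le n/2^{i-1}$, which is clear for $i=1$. In round $i$, let $\Psi=\sum_{x\in Y_i}(h_x\ln w_x-w_x)$. By~\eqref{eq:log}, a drawn vector raises $\Psi$ by at least
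\[
\eta\langle q,h-w\rangle-\eta^2\langle|q|,h\rangle=\eta s_h(q)+\eta^2\langle|q|,h\rangle\ge\eta^2\langle|q|,h\rangle.
\]
Each point of $Y_{i+1}$ is updated $K$ times. So, with $w$ the final weights of the round,
\[
\eta^2K\,h(Y_{i+1})\le\sum_{x\in Y_i}\Big(h_x\ln\frac{|\cX|w_x}{N_i}-w_x+\frac{N_i}{|\cX|}\Big)\le N_i\ln(e|\cX|).
\]
The last step uses $h(Y_i)\le N_i$ and $h_x\ln(w_x/N_i)\le h_xw_x/N_i\le w_x$. Thus $h(Y_{i+1})\le N_i/2$, completing the induction.

In particular $h(Y_{I+1})<1$, so $h(Y_{I+1})=0$. The final sets $A$ of the rounds partition $\cX\setminus Y_{I+1}$. Summing~\eqref{eq:stop} therefore gives accuracy with $\alpha=2I\tau$, which is within the stated bound.

\emph{Privacy.}
Fix adjacent $h,h'$ that differ at the points $x,y$, and put $\lambda=2\ell/\eps\ge1$. The earlier draws determine $w$, $A$ and the candidates. Given these draws, let $p,p'$ be the laws of the next draw under $h,h'$, and let $v(q)=\lambda a\,(s_h(q)-s_{h'}(q))$. Scores differ by at most $1+\zeta\le3/2$, so
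\[
|v|\le\tfrac13\sqrt{\ell/(B+\ell)}\le\tfrac13.
\]
Moreover, $v(q)=0$ unless $q$ updates $x$ or $y$, which happens at most $B$ times. Hence on every run the drawn candidates satisfy $\sum3v^2\le\ell$.

By Jensen's inequality,
\[
\big(p(q)/p'(q)\big)^{\lambda}=e^{v(q)}\big(\E_p[e^{-v/\lambda}]\big)^{\lambda}\le e^{v(q)}\,\E_p[e^{-v}].
\]
Put $z=v-v^2$, so that $|z|\le1/2$ and $z^2\le2v^2$. Then $e^{-v}\le1-z$, and $e^{v-3v^2}\le e^{z-z^2}\le1+z$ by~\eqref{eq:log}. It follows that
\[
\E_p\big[(p/p')^{\lambda}e^{-3v^2}\big]\le(1+\E_p[z])(1-\E_p[z])\le1.
\]
Let $P,P'$ be the laws of the whole sequence of draws. Applying the last bound to one draw after another gives $\E_P[(P/P')^{\lambda}e^{-\sum3v^2}]\le1$, and so $\E_P[(P/P')^{\lambda}]\le e^{\ell}$. By Markov's inequality, $\Pr_P[P/P'>e^{\eps}]\le e^{\ell-\lambda\eps}=e^{-\ell}\le\delta$. The sequence of draws, and therefore $\hat h$, is $(\eps,\delta)$-DP.
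\end{proof}

\end{document}
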